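\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\B}{{\rm B}}
\renewcommand{\H}{{\rm H}}
\newcommand{\I}{{\rm I}}
\renewcommand{\P}{{\rm P}}
\newcommand{\Q}{{\rm Q}}
\newcommand{\T}{{\rm T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Spectral Bounds for the Ising Ferromagnet\\ without Counting Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saade, Krzakala and Zdeborov\'a bounded the partition function and the correlations of an Ising ferromagnet on any finite graph in terms of the non-backtracking operator and the Bethe Hessian $\H$. We give a shorter, self-contained proof of both bounds, in which no path, cycle or walk is counted. It rests on one observation, valid at every temperature: the correlation matrix $\chi$ satisfies $\H\chi\leq\I$ entry by entry. Multiplying by $\H^{-1}$ gives the bound on the correlations. The bound on the partition function then follows from a $2\times2$ determinant.
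\end{abstract}

\section{Introduction}

The Ising model is the basic pairwise model for binary variables, in statistical physics as well as in inference. On a finite simple graph $G=([n],E)$ with couplings $(J_{ij})_{(ij)\in E}$, it gives a configuration $s\in\{\pm1\}^n$ the probability
\begin{equation}
\label{model}
\mathbb{P}(s)=\frac1{\Z}\exp\sum_{(ij)\in E}J_{ij}s_is_j\, .
\end{equation}
The normalization $\Z$ is the \emph{partition function}, and the correlations $\chi_{ab}=\E(s_as_b)$ form the \emph{susceptibility matrix}. Both are hard to compute exactly, which makes closed-form bounds useful.

For ferromagnets, Fisher \cite{fisher} obtained upper bounds on regular lattices by comparing high temperature diagrams with walks. Saade, Krzakala and Zdeborov\'a \cite{skz} extended this to arbitrary graphs and couplings, bounding $\Z$ by a determinant and $\chi$ by a matrix inverse (see also \cite{saade}). The same determinant had appeared as a correction to the Bethe approximation in \cite{mori}. The proof in \cite{skz}, the simplest previous one that we know, consists of two separate counting arguments. For $\Z$, diagrams are split into connected components, the components are compared with closed non-backtracking walks up to symmetry factors, and the traces are resummed into a logarithm. For $\chi$, a path is extracted from each diagram and compared with open non-backtracking walks. The passage to the Bethe Hessian uses the Ihara--Bass formula, quoted from \cite{wf}, and a further lemma.

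A second classical approach is to prove a local linear inequality for the correlations and then to solve it. The prototype is Griffiths' inequality \cite{griffiths},
\begin{equation}
\label{griffiths}
\chi_{ab}\leq\sum_{k:\,(ak)\in E}\tanh(J_{ak})\,\chi_{kb}\qquad(a\neq b)\, .
\end{equation}
Refinements and relatives of it are found in \cite{thompson,krinsky,simon,lieb}. Solving \eqref{griffiths} gives a bound in terms of the adjacency matrix, which is weaker than the bound of \cite{skz}.

In this note, we show that the second approach gives both theorems of \cite{skz} at full strength. The idea of a local inequality belongs to the works just cited. Our contribution is to notice that the Bethe Hessian itself satisfies one, and that the bound on $\Z$ is a consequence of the bound on $\chi$. In place of the two counting arguments, we use only that a diagram contributing to $\chi_{ab}$, with $a\neq b$, has an edge at $a$. We use no earlier result on the Ising model or on graph zeta functions.

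\subsection{Notations and definitions}

We write $\partial i$ for the set of neighbors of $i$, $\rho$ for the spectral radius, and $t_{ij}=\tanh J_{ij}$. \emph{All inequalities between matrices are entrywise.} The non-backtracking operator $\B$ is indexed by the directed edges of $G$, and the matrices $\P,\Q$ have rows indexed by vertices and columns by directed edges:
\begin{equation}
\label{BPQ}
\B_{(i\to j),(k\to l)}=t_{kl}\ind(i=l)\ind(j\neq k)\, ,\qquad
\P_{a,(i\to j)}=t_{ij}\ind(a=j)\, ,\qquad
\Q_{a,(i\to j)}=\ind(a=i)\, .
\end{equation}
The Bethe Hessian $\H$ is the symmetric $n\times n$ matrix acting on $y\in\mathbb{R}^n$ by
\begin{equation}
\label{H}
(\H y)_a=y_a-\sum_{k\in\partial a}\frac{t_{ak}\,(y_k-t_{ak}\,y_a)}{1-t_{ak}^2}\, .
\end{equation}
These are the four matrices used in \cite{skz}.

\subsection{Assumptions}

We always assume that $J_{ij}\geq0$, so that $0\leq t_{ij}<1$. The two theorems also assume that $\rho(\B)<1$. This condition survives when couplings are lowered, because $0\leq\B'\leq\B$ implies $\rho(\B')\leq\rho(\B)$, by the formula $\rho(\B)=\lim_k\|\B^k\|^{1/k}$.

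Non-negative external fields $h_i$ are covered by the usual device of an extra spin $s_{n+1}$, coupled to each $s_i$ with strength $h_i$. The substitution $s_i\mapsto s_is_{n+1}$, $i\in[n]$, shows that this doubles $\Z$, preserves $\chi_{ab}$ for $a,b\in[n]$, and turns the magnetization at $a$ into $\chi_{a,n+1}$. The spectral condition then refers to the enlarged graph.

\section{Main results}

\subsection{Bound on the partition function}

The first statement is Theorem 2.1 of \cite{skz}.

\begin{theorem}
\label{th:Z}
If the couplings are non-negative and $\rho(\B)<1$, then
\begin{equation}
\label{boundZ}
\Z\leq2^n\det(\I-\B)^{-1/2}\prod_{(ij)\in E}\cosh J_{ij}
=2^n\det(\H)^{-1/2}\prod_{(ij)\in E}(\cosh J_{ij})^2\, .
\end{equation}
\end{theorem}

The proof shows a little more: deleting an edge never increases the ratio of this bound to $\Z$.

\subsection{Bound on the susceptibility}

The second statement combines Theorem 2.2 and Corollary 2.3 of \cite{skz}.

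\begin{theorem}
\label{th:chi}
If the couplings are non-negative and $\rho(\B)<1$, then $\H$ is invertible and
\begin{equation}
\label{boundchi}
\chi\leq\H^{-1}=\I+\P(\I-\B)^{-1}\Q^\intercal\, .
\end{equation}
\end{theorem}

Both theorems come from the following local inequality, which needs no spectral condition.

\begin{proposition}
\label{prop:local}
For all non-negative couplings, $\H\chi\leq\I$.
\end{proposition}

\subsection{Relation to susceptibility propagation}

At zero magnetization, susceptibility propagation \cite{mezard} iterates the map $Y\mapsto\Q^\intercal+\B Y$ and returns $\I+\P Y$. When $\rho(\B)<1$, the iterates converge to $(\I-\B)^{-1}\Q^\intercal$, so the output is the upper bound \eqref{boundchi}, as observed in \cite{skz}. In other words, the algorithm solves $\H X=\I$, and Proposition \ref{prop:local} says that the true correlations are a subsolution of this system.

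\section{Proofs}

The operator $\B$ enters through one lemma of linear algebra. Its identities are known: the first is the weighted Ihara--Bass formula \cite{bass,wf}, and the second is Lemma 3.1 of \cite{skz}. We prove them together in section \ref{sec:lemma}.

\begin{lemma}
\label{lem}
If the couplings are non-negative and $\rho(\B)<1$, then
\begin{equation}
\label{identities}
\det(\H)\prod_{(ij)\in E}(1-t_{ij}^2)=\det(\I-\B)>0\, ,\qquad
\H^{-1}=\I+\P(\I-\B)^{-1}\Q^\intercal\geq\I\, .
\end{equation}
\end{lemma}

\subsection{High temperature expansion and proof of Proposition \ref{prop:local}}

Let $\av{\cdot}$ be the uniform average over $s\in\{\pm1\}^n$. For an edge $e=(ij)$, put $x_e=t_{ij}s_is_j$, so that $\exp(J_{ij}s_is_j)=(1+x_e)\cosh J_{ij}$. With
\[
w=\prod_{e\in E}(1+x_e)=\sum_{F\subseteq E}x_F\, ,\qquad x_F=\prod_{e\in F}x_e\, ,\qquad W=\av{w}>0\, ,
\]
we have
\begin{equation}
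\label{W}
\Z=2^n\,W\prod_{(ij)\in E}\cosh J_{ij}\, ,\qquad\E(f)=\av{fw}/W\, .
\end{equation}

Apply \eqref{H} to the vector $s$ of spins. Since $s_a^2=1$ and $t_{ij}^2=x_e^2$,
\[
(\H s)_a=s_a\Big(1-\sum_{e\ni a}\frac{x_e-x_e^2}{1-x_e^2}\Big)=s_a\Big(1-\sum_{e\ni a}\frac{x_e}{1+x_e}\Big)\, .
\]
Now $w\,x_e/(1+x_e)=\sum_{F\ni e}x_F$. Writing $d_F(a)$ for the number of edges of $F$ at $a$, we get
\begin{equation}
\label{key}
(\H\chi)_{ab}=\E\big((\H s)_a\,s_b\big)=\frac1W\sum_{F\subseteq E}\big(1-d_F(a)\big)\av{s_as_b\,x_F}\, .
\end{equation}
Each $\av{s_as_b\,x_F}$ is non-negative, because a product of spins has average $0$ or $1$. If $a=b$, then \eqref{key} is therefore at most $\sum_F\av{x_F}/W=1$. If $a\neq b$, the terms with $d_F(a)=0$ vanish, being odd in $s_a$, and all other terms are non-positive. Hence $\H\chi\leq\I$. \qed

\subsection{Proof of Theorem \ref{th:chi}}

By Lemma \ref{lem}, $\H^{-1}$ exists, has the stated form, and has non-negative entries. Multiplying $\H\chi\leq\I$ on the left by $\H^{-1}$ gives $\chi\leq\H^{-1}$. \qed

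\subsection{Proof of Theorem \ref{th:Z}}

The equality in \eqref{boundZ} is the first identity of Lemma \ref{lem}, since $1-t_{ij}^2=(\cosh J_{ij})^{-2}$. By \eqref{W}, the inequality says that
\[
\Phi:=W^2\det(\I-\B)\leq1\, .
\]
When all couplings vanish, $\Phi=1$. It is therefore enough to show that setting one coupling to zero does not decrease $\Phi$.

Fix an edge $(ij)$ and replace $t_{ij}$ by a variable $t\in[0,t_{ij}]$, which we display as a subscript. The condition $\rho(\B_t)<1$ holds on this whole interval. Let
\[
C=\begin{pmatrix}u&c\\c&v\end{pmatrix}
\]
be the block of $\H_0^{-1}$ in rows and columns $i,j$. By Lemma \ref{lem}, $u,v\geq1$ and $c\geq0$. Since $w_t=w_0\,(1+ts_is_j)$, Theorem \ref{th:chi} applied at $t=0$ gives
\begin{equation}
\label{stepW}
W_t/W_0=1+t\,(\chi_0)_{ij}\leq1+tc\, .
\end{equation}

By \eqref{H}, the matrix $\H_t-\H_0$ vanishes outside the same block, where it equals $\tau^{-1}-\I$ with $\tau=\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$. So $\H_t\H_0^{-1}$ agrees with the identity outside rows $i,j$, and its determinant is $\det\big(\I+(\tau^{-1}-\I)C\big)$. Multiplying by $\det\tau=1-t^2$ and using Lemma \ref{lem}, we find
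\begin{equation}
\label{stepD}
0<\frac{\det(\I-\B_t)}{\det(\I-\B_0)}=\det\big(\tau+(\I-\tau)C\big)
=\det\begin{pmatrix}1-tc&t(1-v)\\t(1-u)&1-tc\end{pmatrix}\leq(1-tc)^2\, .
\end{equation}
In particular $1-tc$ has no zero on $[0,t_{ij}]$, so $0\leq tc<1$ there. Combining \eqref{stepW} and \eqref{stepD},
\[
\Phi_t/\Phi_0\leq(1+tc)^2(1-tc)^2=(1-t^2c^2)^2\leq1\, .
\]
Taking $t=t_{ij}$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem}}
\label{sec:lemma}

The argument is the standard block matrix one, which goes back to Bass \cite{bass}; for related versions see \cite{saade,ims}. Let $\T$ be the block diagonal matrix, indexed by directed edges, with block $\left(\begin{smallmatrix}1&t_{ij}\\t_{ij}&1\end{smallmatrix}\right)$ on each pair $(i\to j),(j\to i)$. By \eqref{BPQ},
\[
(\Q^\intercal\P)_{(i\to j),(k\to l)}=t_{kl}\ind(i=l)\, ,\qquad
(\T^{-1}\Q^\intercal y)_{k\to a}=\frac{y_k-t_{ak}\,y_a}{1-t_{ak}^2}\, .
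\]
Comparing with the definitions of $\B$ and $\H$ gives
\[
\I-\B=\T-\Q^\intercal\P\, ,\qquad\H=\I-\P\T^{-1}\Q^\intercal\, .
\]
Thus $\I-\B$ and $\H$ are the two Schur complements in
\[
M=\begin{pmatrix}\I&\P\\\Q^\intercal&\T\end{pmatrix}\, .
\]
Eliminating one diagonal block or the other yields $\det(\I-\B)=\det M=\det\T\,\det\H$, which is the first identity. This number is positive, because $\rho(\B)<1$ implies that $\det(\I-z\B)$ has no zero for $0\leq z\leq1$. The same two eliminations express the upper left block of $M^{-1}$ as $\I+\P(\I-\B)^{-1}\Q^\intercal$ and as $\H^{-1}$, which is the second identity. Finally $\H^{-1}\geq\I$, since $\P$, $\Q$ and $(\I-\B)^{-1}=\sum_{k\geq0}\B^k$ have non-negative entries. \qed

\end{document}
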